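\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calX}{\mathcal X}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hV}{\widehat V}
\newcommand{\tO}{\widetilde O}
\newcommand{\core}{\mathtt{core}}
\newcommand{\halo}{\mathtt{halo}}
\newcommand{\alg}{\textsc{PoolZoom}}
\newcommand{\Reg}{\textsc{Regret}}

\title{Zooming Without Knowing the Metric:\\ Reinforcement Learning and Sequential Packing Numbers}
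\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for reinforcement learning with a Lipschitz optimal action-value function assume that the agent is given the metric. We give the agent only a family of candidate metrics. The family may be infinite, and the correct member may change with the step and with the state-action pair. Nothing else is assumed about the transitions. We propose \alg, which divides each observation among the overlapping balls of all candidates. Its regret is controlled by the \emph{sequential packing number} of the family, which for a single metric is the usual packing number. If this number is at most $\kappa r^{-d}$ at radius $r$, the regret over $K$ episodes of length $H$ is $\tO(L\kappa^{\frac1{d+2}}H^{1+\frac1{d+2}}K^{\frac{d+1}{d+2}})$, where $L$ is the Lipschitz constant. Apart from $\kappa$, the family enters only through the logarithm of a covering number. A refined bound counts only near-optimal pairs. We prove lower bounds that match in $K$ and $\kappa$ for natural families, and show that no optimistic analysis can replace the sequential packing number, for any family. Finally, we handle an unknown Lipschitz constant and unknown misspecification.
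\end{abstract}

\section{Introduction}

An agent in a large state-action space has to transfer what it learns at one pair to other pairs. A metric is a simple way to say when this is allowed: if the optimal action-value function $Q^\star$ is Lipschitz, observations inside a small ball can be averaged. Under this assumption alone, the \textsc{ZoomRL} algorithm of \citet{touati} has regret $\tO(LH^{5/2}K^{\frac{d+1}{d+2}})$ in covering dimension $d$. Later analyses replaced $d$ by the zooming dimension \citep{cao,sinclair23}.

These algorithms take the metric and the constant $L$ as inputs. Yet a good metric already says which variables matter and how sensitive the value is to each, and this is often what one wants to learn. \citet{touati} close by asking whether efficient learning is possible when $L$ or the metric is unknown.

We answer this question. The agent knows a family $\calD$ of metrics. At each step and around each pair, $Q^\star$ is Lipschitz for \emph{some} member of $\calD$. Two obvious approaches are expensive. The supremum of the candidates is a valid metric, but its dimension can be much larger than that of any candidate. Model selection pays polynomially for the number of base learners, and $m$ candidates give $m^H$ learners when the metric varies with the step.

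Our algorithm, \alg, runs a single learner on the balls of all candidates, and two difficulties arise. First, most balls belong to wrong metrics. The function $Q^\star$ is then far from constant on them, and the usual error recursion for $Q$-learning does not apply. We test values from above with bootstrapped targets and from below with realized returns. This gives a recursion in which $Q^\star$ does not appear. Second, there are too many balls to explore one at a time. We divide each observation among the balls that contain it, with weights that double when needed, and bound the total weight by a packing argument.

The outcome is a zooming bound in which the packing number is replaced by a sequential packing number of the family. For $m$ candidates of dimension $d$, the regret is $\tO(Lm^{\frac1{d+2}}H^{1+\frac1{d+2}}K^{\frac{d+1}{d+2}})$, and the powers of $m$ and $K$ are optimal. Structured families cost far less than their size suggests. An unknown anisotropic H\"older metric costs only logarithmic factors, and a family with exponentially many members can cost a polynomial factor. A variant of the algorithm needs neither $L$ nor the misspecification level.

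\section{Related Work}

\textbf{Exploration with a known metric:}
\citet{song}, \citet{sinclair19} and \citet{touati} extend optimistic $Q$-learning \citep{jin18} to Lipschitz $Q^\star$ and obtain regret $\tO(H^{5/2}K^{\frac{d+1}{d+2}})$. \citet{dong} treat a known aggregation of states and actions. Building on zooming for bandits \citep{kleinberg,slivkins}, \citet{cao} prove a bound in the zooming dimension $z$, and \citet{sinclair23} obtain $\tO(H^{5/2}K^{\frac{z+1}{z+2}})$. The latter is the strongest bound we know in the literature under this assumption. Kernel methods, most recently that of \citet{long}, also use a known metric and require a Lipschitz model.

\textbf{Unknown structure:}
In bandits, \citet{bubeck} estimate the Lipschitz constant, and \citet{wanigasekara} learn similarities among finitely many arms. Adapting to unknown smoothness has an unavoidable price there \citep{locatelli,krishnamurthy}. General model selection \citep{agarwal,pacchiano} can be applied with one copy of \textsc{ZoomRL} per candidate. It already preserves the exponent of $K$ when one metric from a short list is correct everywhere and the initial states are i.i.d. Its polynomial cost in the number of base learners is what we avoid.

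\textbf{Eluder dimension:}
Our sequential packing number is a metric analogue of the eluder dimension \citep{russo}. Its unordered version is an analogue of the star number \citep{hanneke}. See \citet{li} for a comparison of the two. Eluder bounds for value-based reinforcement learning use further conditions, such as deterministic dynamics \citep{wen} or Bellman completeness \citep{jin21}. Realizability and small eluder dimension are not enough in general, as linear $Q^\star$ shows \citep{weisz}. Our bounds need only a condition on $Q^\star$.

\textbf{Borrowed techniques:}
Weight doubling comes from online set cover \citep{alon}. Splitting a sequence into independent subsequences is the argument of \citet{russo}. Assigning an observation to the first level with a wide interval follows \citet{auer02}, and the factor $1+1/H$ per step follows \citet{jin18}. Our rule for unknown $L$ gives each episode to the highest bidder and removes bidders who overpromise. It resembles the auctions of \citet{baum} and \citet{oesterheld} and the elimination test of \citet{pacchiano}.

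\section{Problem Statement}

\subsection{Episodic Reinforcement Learning and Regret}

An episodic MDP has state space $\calS$, action space $\calA$ and horizon $H$. Write $\calX=\calS\times\calA$. At step $h$, the pair $x\in\calX$ produces a reward $R_h\in[0,1]$ and a next state $s'$ from an unknown law that depends on $(h,x)$. The value functions of a policy $\pi$ are $Q_h^\pi$ and $V_h^\pi$. The optimal ones satisfy
\[
Q^\star_h(x)=\E[R_h+V^\star_{h+1}(s')\mid x],\qquad V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V^\star_{H+1}=0 .
\]
We make the usual assumptions that these maxima exist and that greedy policies can be chosen measurably.

In episode $k\in[K]$ the agent sees an initial state $s_1^k$, which may depend arbitrarily on the past. It then follows a policy $\pi_k$, visiting pairs $x_h^k=(s_h^k,a_h^k)$ and receiving rewards $R_h^k$. Its regret is
\[
\Reg(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi_k})(s_1^k).
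\]

\subsection{Families of metrics}

The agent knows a family $\calD$ of metrics on $\calX$, each bounded by $1$. We allow distinct points to be at distance zero, so that a metric can ignore variables.

\begin{assumption}[Lipschitz $Q^\star$ for an unknown metric]\label{as:lip}
There is $L\ge1$ such that for every $h\in[H]$ and $x\in\calX$, some $\rho\in\calD$ satisfies
\[
|Q_h^\star(x')-Q_h^\star(x)|\le L\rho(x,x')\qquad\text{for all }x'\in\calX .
\]
\end{assumption}

The metric may depend on both $h$ and $x$. When $|\calD|=1$ this is the assumption of \citet{touati}.

\begin{definition}[Sequential and star packings]
A sequence $x_1,\dots,x_n$ is a \emph{sequential $r$-packing} if for each $t$ there is $\rho_t\in\calD$ with
\[
\rho_t(x_t,x_i)>r\qquad\text{for all }i<t .
\]
It is a \emph{star $r$-packing} if this holds for all $i\ne t$. Let $M(r;\calZ)$ be the greatest length of a sequential $r$-packing in $\calZ\subseteq\calX$, and let $M(r)=M(r;\calX)$. Let $M^\circ(r)\le M(r)$ be the greatest length of a star $r$-packing.
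\end{definition}

For a single metric, $M(r)$ and $M^\circ(r)$ both equal the packing number.

We also need a finite description of the family. Let $\calB(r)\subseteq\calD\times\calX$ be a smallest set with the following property: for every $(\rho',x)\in\calD\times\calX$ there is $(\rho,c)\in\calB(r)$ with
\begin{equation}\label{eq:net}
\sup_{\calX\times\calX}|\rho-\rho'|\le r\qquad\text{and}\qquad\rho(c,x)\le r .
\end{equation}
We assume that $N(r)=|\calB(r)|$ is finite for all $r>0$. It is nonincreasing in $r$, and only its logarithm enters the regret. A maximal $r$-packing for a fixed metric is an $r$-net, so $N(r)$ is at most $M(r)$ times the size of an $r$-net of $\calD$ in the supremum norm. In particular, $N(r)\le|\calD|M(r)$.

\section{The \alg\ algorithm}\label{sec:alg}

We first describe a \emph{run} of fixed depth $J\le\bar J=\lfloor\log_2K\rfloor$. Fix a failure probability $p\in(0,1)$. For levels $j\ge0$ set
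\[
\omega_j=2^{-j},\quad r_j=\frac{\omega_j}{10L},\quad
\sigma=\min\{H,L+2\},\quad
\iota_j=4\ln\frac{2HKN(r_j)}p,\quad
\beta_j=\frac{\sigma^2\iota_j}{\omega_j}.
\]

\paragraph{Claims.}
A \emph{claim} of level $j\le J$ is a triple $g=(\rho,c,v)$ with $(\rho,c)\in\calB(r_j)$ and $v\in\omega_j\mathbb Z\cap[0,H]$. Its \emph{value} is $v$ and its \emph{interval} is $[v,v+2\omega_j]$. It has two balls,
\[
\core(g)=\{x:\rho(c,x)\le r_j\},\qquad \halo(g)=\{x:\rho(c,x)\le2r_j\}.
\]
A claim is used for prediction on its core and is tested on its halo. It is \emph{correct at step $h$} if $Q_h^\star$ maps its halo into its interval. There are $n_j=(2^jH+1)N(r_j)$ claims of level $j$.

Each step $h$ keeps its own copy of every claim. The copy has two \emph{weights} $w^+,w^-$, initially $1/n_j$, and two \emph{balances} $b^+,b^-$, initially $0$. It is \emph{active} until it is removed, and removal is permanent.

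\paragraph{Value estimates.}
To evaluate $x$ at step $h$, start from $I_{-1}(x)=[0,H]$. For $j=0,1,\dots$, consider the active claims of level $j$ whose core contains $x$ and whose interval meets $I_{j-1}(x)$. Let $v^-$ and $v^+$ be their smallest and largest values, and put
\[
I_j(x)=[v^-,v^++2\omega_j].
\]
Stop at the first $j$ for which $|I_j(x)|>9H\omega_j$ or $j=J$. This $j$ is the \emph{level} of $x$, and
\[
\hQ_h(x)=v^++2\omega_j,\qquad \hV_h(s)=\max_a\hQ_h(s,a),\qquad \hV_{H+1}=0 .
\]
If no claim qualifies at some stage, set $\hQ_h(x)=H$ and make no update at $x$. With high probability this never happens under Assumption~\ref{as:lip}. In all cases $\hQ_h$ takes finitely many values, and they lie in $[0,3H]$. A superscript $k$ denotes the estimates at the start of episode $k$.

\paragraph{Updates.}
Algorithm~\ref{alg:main} gives the update. The claims with the highest value form one \emph{pool} and are compared with the bootstrapped target $y$. Those with the lowest value form another and are compared with the realized return $G$. Each comparison yields a \emph{gain}, which the pool divides in proportion to its weights. A claim is removed when it has lost too much relative to its weight, or when the observation contradicts it outright.

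\begin{algorithm}[t]
\caption{One episode of a run of \alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE Observe $s_1^k$ and follow a greedy policy $\pi_k$ for $\hQ^k$ until the episode ends.
\FOR{$h=1,\dots,H$}
\STATE Let $x=x_h^k$. Take its level $j$, the values $v^\pm$ and the interval $I_{j-1}(x)$ from the evaluation of $\hQ_h^k(x)$. All claims below belong to step $h$ and level $j$.
\STATE $y\leftarrow R_h^k+\hV_{h+1}^k(s_{h+1}^k)$ and $G\leftarrow\sum_{i=h}^HR_i^k$
\STATE $\gamma^+\leftarrow\max\{y-v^+,-\sigma\}+\omega_j$ and $\gamma^-\leftarrow(v^-+2\omega_j-G)/H+\omega_j$
\FOR{each sign $\pm$}
\STATE $P\leftarrow$ the active claims with value $v^\pm$ whose halo contains $x$
\STATE While $\sum_{g\in P}w^\pm(g)<1$, double $w^\pm(g)$ for all $g\in P$.\label{line:double}
\STATE For $g\in P$, add $\theta(g)\gamma^\pm$ to $b^\pm(g)$, where the \emph{share} is $\theta(g)=w^\pm(g)/\sum_{g'\in P}w^\pm(g')$.
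\ENDFOR
\STATE Remove every claim $g$ for which one of the following holds:\\
\quad(R1) $b^+(g)<-\beta_jw^+(g)$ or $b^-(g)<-\beta_jw^-(g)$;\\
\quad(R2) $x\in\halo(g)$ and the interval of $g$ does not meet $I_{j-1}(x)$;\\
\quad(R3) $x\in\halo(g)$ and the value of $g$ exceeds $y+\sigma$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Choice of depth.}
Write $G_h^k=\sum_{i\ge h}R_i^k$ and define the observable \emph{overestimate}
\[
\delta_h^k=\hV_h^k(s_h^k)-G_h^k,\qquad\delta_{H+1}^k=0 .
\]
\alg\ begins with a run of depth $J=\bar J$. When the sum of $\delta_1^k$ over the current run exceeds $50HK\omega_J$, it abandons that run and starts a fresh one of depth $J-1$. Depth $0$ is never abandoned, since $\delta_1^k\le3H$. The algorithm does not need to know $M(r)$.

\paragraph{Comparison with \citet{touati}:}
\textsc{ZoomRL} assigns each observation to one ball and maintains only upper estimates. \alg\ lets many balls use the same observation and maintains intervals. Neither method stores transitions or estimates a model. However, \alg\ keeps statistics for every claim, so its memory and running time grow with $N(r_J)$. For very large families our result is statistical rather than computational.

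\section{Main results}

We begin with the worst-case form of the bound. Throughout, $O(\cdot)$ hides only absolute constants, and
\[
\iota=4\ln\big(2HK\,N(\tfrac1{20LK})/p\big).
\]
The notation $\tO(\cdot)$ also hides powers of $\iota$. For $\kappa\ge1$ and $d\ge0$, consider the growth condition
\begin{equation}\label{eq:growth}
M(r)\le\kappa r^{-d}\qquad\text{for }\tfrac1{20LK}\le r\le1 .
\end{equation}

\begin{theorem}[Worst case guarantee]\label{thm:worst}
Under Assumption~\ref{as:lip} and \eqref{eq:growth}, with probability at least $1-p$, \alg\ satisfies
\[
\Reg(K)=O\Big(H^{1+\frac1{d+2}}\,(\kappa\sigma^2L^d\iota^2)^{\frac1{d+2}}\,K^{\frac{d+1}{d+2}}\Big)
=\tO\Big(L\,\kappa^{\frac1{d+2}}H^{1+\frac1{d+2}}K^{\frac{d+1}{d+2}}\Big).
\]
\end{theorem}

A single metric of covering dimension $d$, meaning that it has $r$-nets of size at most $r^{-d}$ for $r\le1$, satisfies \eqref{eq:growth} with $\kappa=2^d$. Up to logarithms, Theorem~\ref{thm:worst} therefore contains the worst-case theorem of \citet{touati}, with $H^{5/2}$ reduced to at most $H^{3/2}$. This gain in $H$ has elementary sources: the noise has range $\sigma$ rather than $H$, and the resolution is balanced against $H$. The main point is that the metric is no longer known.

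The refined bound counts only near-optimal pairs. Define
\[
\calZ_{h,j}=\{(s,a):V_h^\star(s)-Q_h^\star(s,a)\le20H\omega_j\},\qquad M_{h,j}=M(r_j;\calZ_{h,j})\ge1 .
\]

\begin{theorem}[Refined regret bound]\label{thm:refined}
Under Assumption~\ref{as:lip}, with probability at least $1-p$, \alg\ has $\hV_1^k\ge V_1^\star$ for all $k$, and
\[
\Reg(K)\le\sum_{k=1}^K(\hV_1^k-V_1^{\pi_k})(s_1^k)
=O\bigg(\min_{J\ge0}\Big\{HK\omega_J+H\sigma^2\sum_{h=1}^H\sum_{j=0}^J\frac{\iota_j^2M_{h,j}}{\omega_j}\Big\}\bigg).
\]
\end{theorem}

The sets $\calZ_{h,j}$ are the near-optimal sets of \citet{cao} and \citet{sinclair23}, up to the constant multiplying $Hr_j$. If $M_{h,j}\le\kappa r_j^{-z}$ for all $h,j$, then Theorem~\ref{thm:worst} holds with $z$ in place of $d$, by the same proof. The algorithm thus adapts to the zooming dimension of the family without knowing it.

\paragraph{Examples:}
The next proposition bounds the packing numbers of four families.

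\begin{proposition}\label{prop:ex}
Let $0<r\le1$, and let $q\ge1$ be an integer.
\begin{enumerate}
\item[(a)] \emph{A finite list.} Any $m$ metrics of covering dimension $d$ have $M(r)\le m(2/r)^d$. For integer $d\ge1$, some such list has $M^\circ(\frac1{2q})\ge mq^d$.
\item[(b)] \emph{Unknown relevant coordinates.} On $[0,1]^D$, take $\rho_I(x,x')=\max_{i\in I}|x_i-x_i'|$ for all $I\subseteq[D]$ of size $d$. Then $M(r)\le\binom Dd(2/r)^d$ and $M^\circ(\frac1{2q})\ge\binom Ddq^d$.
\item[(c)] \emph{Unknown anisotropy.} On $[0,1]^D$, with $d\ge D$, take $\rho_\alpha(x,x')=\max_i|x_i-x_i'|^{\alpha_i}$ for all $\alpha\in(0,1]^D$ with $\sum_i1/\alpha_i\le d$. Then
\[
M(r)\le2^D\big(d\log_2(1/r)+D+1\big)^Dr^{-d},\qquad M^\circ(\tfrac1{2q})\ge q^d,\qquad\ln N(r)=O(d\ln(2d/r)).
\]
\item[(d)] \emph{Unknown parities.} On $\mathbb F_2^D\times[0,1]^d$, with $1\le b\le D$, take
\[
\rho_U((z,u),(z',u'))=\max\{\mathbf 1[Uz\ne Uz'],\|u-u'\|_\infty\},\qquad U\in\mathbb F_2^{b\times D}.
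\]
Then $M(r)\le(2/r)^d\sum_{i\le b}\binom Di$, $M^\circ(\frac1{2q})\ge\binom Dbq^d$, and $\ln N(r)=O(bD+d\ln(2/r))$.
\end{enumerate}
\end{proposition}

In (b), the regret grows sublinearly in $D$, even if the relevant coordinates vary across steps and regions. In (c), the family is a continuum whose supremum has dimension $D(d-D+1)$. For fixed $D$ and $d$, we nevertheless get the rate for dimension $d$ up to logarithms. In (d), there are at least $2^{b(D-b)}$ distinct metrics, and their supremum separates $2^D$ points. Both obvious approaches then give bounds exponential in $D$ for fixed $b$, while ours is polynomial.

\paragraph{Lower bounds:}
Let $\calD$ be a family on any set $\calX$. An MDP is \emph{built on} $(\calX,\calD)$ if its state-action pairs are identified, in a way known to the agent, with points of $\calX$, and Assumption~\ref{as:lip} holds on these points. Restricting to a subset does not increase $M(r)$.

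\begin{theorem}\label{thm:lower}
Fix any $(\calX,\calD)$ and $r>0$, and let $\Delta(n)=\min\{Lr,\frac14,\sqrt{n/(32K)}\}$.
\begin{enumerate}
\item[(a)] Let $A\ge2$ and $1\le\ell\le H$ be integers with $A^\ell\le M^\circ(r)$. For every algorithm there is an MDP with $A$ actions, built on $(\calX,\calD)$, on which
\[
\E\,\Reg(K)\ge\tfrac14\lfloor H/\ell\rfloor K\Delta(A^\ell).
\]
\item[(b)] Let $H=1$. Suppose an algorithm announces a number $\hV^k$ after seeing $s_1^k$. Suppose also that on every MDP built on $(\calX,\calD)$, with probability at least $3/4$, $\hV^k\ge V_1^\star(s_1^k)$ for all $k$. Then for one such MDP and a fixed sequence of initial states,
\[
\E\sum_{k=1}^K\big(\hV^k-V_1^{\pi_k}(s_1^k)\big)_+\ge\tfrac12K\Delta(M(r)).
\]
\end{enumerate}
\end{theorem}

Suppose $M^\circ(\frac1{2q})\ge\kappa q^d$ for all $q$, with $d\ge1$ and $1\le\kappa\le K$. Apply part (a) with $q=1+\lfloor(K/\kappa)^{1/(d+2)}\rfloor$, $r=\frac1{2q}$, $\ell=1$ and $A=M^\circ(r)$. This gives regret
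\[
\Omega\big(\kappa^{\frac1{d+2}}HK^{\frac{d+1}{d+2}}\big).
\]
The exponent of $K$ in Theorem~\ref{thm:worst} is therefore optimal in all four examples. For constant $L$, the bounds for finite lists and for relevant coordinates match up to logarithms and a factor $H^{1/(d+2)}$.

Part (b) concerns the middle quantity in Theorem~\ref{thm:refined}, which any proof by optimism has to bound (compare the certificates of \citealp{dann}). For $H=1$ and \emph{every} family, it matches Theorem~\ref{thm:refined} up to a factor $O(\iota^2)$; see Appendix~\ref{app:lower}.

\paragraph{Comparison with contextual bandits:}
Take $H=1$, two actions, and $m$ metrics of which one is correct everywhere. Then \textsc{Exp4} \citep{auer02b}, run on a net of greedy policies, pays only $O(\sqrt{K\log m})$ for the unknown metric. Theorem~\ref{thm:lower}(a) with $A=2$ shows that this does not extend to MDPs. Once $H\ge\log_2M^\circ(r)$, two actions suffice to force a power of $m$.

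\subsection{Result For The Misspecified Case With Unknown $L$}

\begin{assumption}[Approximately Lipschitz $Q^\star$]\label{as:approx}
There are $L\ge1$ and $\epsilon\ge0$ such that for every $h$ and $x$, some $\rho\in\calD$ satisfies $|Q_h^\star(x')-Q_h^\star(x)|\le L\rho(x,x')+\epsilon$ for all $x'$.
\end{assumption}

The following variant knows neither $L$ nor $\epsilon$. It takes a budget $\Lambda\ge H$. It keeps one run for each depth $J\le\bar J$ and each guess $\widehat L=2^i$ of $L$, where $0\le i\le\lceil\log_2K\rceil$. In episode $k$, each run \emph{offers} $\hV_1^k(s_1^k)-25H\omega_J$. The run with the highest offer plays the episode, and only that run is updated. A run is retired once its offers minus its returns, summed over the episodes it has played, exceed $\Lambda$. If all runs are retired, the agent acts arbitrarily.

\begin{theorem}[Unknown metric, $L$ and $\epsilon$]\label{thm:miss}
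Suppose Assumption~\ref{as:approx} holds with $L\le K$, and \eqref{eq:growth} holds. With probability at least $1-p$, this variant satisfies
\[
\Reg(K)=O\bigg(\Lambda\log^2(2K)+HK\Big(\frac{H^2\kappa\sigma^2L^d\iota^2}{\Lambda}\Big)^{\frac1{d+1}}+HK\epsilon\bigg).
\]
In particular, the budget $\Lambda=\kappa^{\frac1{d+2}}H^{1+\frac1{d+2}}K^{\frac{d+1}{d+2}}$ gives regret $\tO\big((\sigma^2L^d)^{\frac1{d+1}}\Lambda+HK\epsilon\big)$.
\end{theorem}

For constant $L$ this is the rate of Theorem~\ref{thm:worst}. In general $\sigma^2\le3LH$, so the first term is at most linear in $L$, and its power of $H$ is at most $1+\frac1{d+1}+\frac1{d+2}\le\frac52$. Thus the worst-case rate of \citet{touati} and their misspecification term are attainable without knowing $L$ or the metric, at the price $\kappa^{1/(d+2)}$.

\section{Proof Outline}

We prove Theorem~\ref{thm:refined} here, deferring three lemmas to Appendix~\ref{app:omitted}. So that the argument can be reused, we analyze one run of depth $J\le\bar J$ under Assumption~\ref{as:approx} with $\epsilon\le\omega_J/10$. We call such a run \emph{valid}. It may play any subset of the episodes, provided each episode is assigned to it before the first action.

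\begin{lemma}[Covering]\label{lem:cover}
In a valid run, for all $h$, $j\le J$ and $x$, some claim of level $j$ is correct at step $h$ and has $x$ in its core.
\end{lemma}

The expected gain of a correct claim is positive, so such a claim is unlikely to be removed.

\begin{lemma}[Optimism]\label{lem:opt}
With probability at least $1-p/(2K)$, the following hold throughout a valid run.
\begin{enumerate}
\item[(a)] No claim is removed from a step at which it is correct.
\item[(b)] Every interval $I_j(x)$ needed in an evaluation at step $h$ exists and contains $Q_h^\star(x)$. Hence $\hV_h^k\ge V_h^\star$.
\item[(c)] If $x_h^k$ has level $j$, then $x_h^k\in\calZ_{h,j}$.
\end{enumerate}
\end{lemma}

We work on this event from now on. If $x$ has level $j$, the stopping rule gives
\begin{equation}\label{eq:parent}
|I_{j-1}(x)|\le18H\omega_j .
\end{equation}
This also holds for $j=0$, since $|I_{-1}(x)|=H$.

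The next lemma is the only place where the number of claims could have entered polynomially. Call each pass through the loop on line~\ref{line:double} a \emph{doubling}.

\begin{lemma}[Number of doublings]\label{lem:double}
For each step $h$, level $j$ and sign, there are at most $21H\iota_jM_{h,j}$ doublings.
\end{lemma}

\begin{proof}
A weight starts at $1/n_j$ and is doubled only while it is below $1$. It is therefore doubled at most $\mu_j=\lceil\log_2n_j\rceil$ times. Since $2\le n_j\le2HKN(r_j)$, we have $\mu_j\le\iota_j$.

List the doublings in chronological order. Let doubling $t$ occur at the pair $x_t$, for the pool with value $v_t$. By the definition of $v^\pm$, this pool contains a claim $g_t=(\rho_t,c_t,v_t)$ with $x_t\in\core(g_t)$.

Suppose $i<t$ and $x_i\in\halo(g_t)$. We show that
\begin{equation}\label{eq:close}
|v_i-v_t|\le20H\omega_j .
\end{equation}
If the two doublings occur in the same episode, then $v_i=v_t$. Otherwise $g_t$ survived rule (R2) in the episode of doubling $i$. So the intervals of both $g_t$ and $g_i$ meet $I_{j-1}(x_i)$, as computed in that episode. By \eqref{eq:parent}, $|v_i-v_t|\le18H\omega_j+2\omega_j$, which gives \eqref{eq:close}.

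Color doubling $t$ by the residue of the integer $v_t/\omega_j$ modulo $20H+1$. If $i<t$ have the same color and $x_i\in\halo(g_t)$, then \eqref{eq:close} forces $v_i=v_t$. The claim $g_t$ was active at doubling $i$, so it belonged to that pool and its weight was doubled then. Its weight is also doubled at $t$. Hence each $t$ has at most $\mu_j-1$ such predecessors $i$.

Now go through the doublings of one color in order. Put each into one of $\mu_j$ lists, choosing a list that contains none of its predecessors of this kind. Within a list, $i<t$ implies $x_i\notin\halo(g_t)$, and so
\begin{equation}\label{eq:sep}
\rho_t(x_t,x_i)\ge\rho_t(c_t,x_i)-\rho_t(c_t,x_t)>2r_j-r_j=r_j .
\end{equation}
Each list is a sequential $r_j$-packing, and it lies in $\calZ_{h,j}$ by Lemma~\ref{lem:opt}(c). There are at most $(20H+1)\mu_j\le21H\iota_j$ lists in total.
\end{proof}

Each doubling adds less than one unit of weight, and rule (R1) limits the loss per unit of weight. This bounds the total loss. Let $\gamma_h^{k,\pm}$ be the gains at step $h$ of episode $k$. Let $o_h^k=(v^+-y-\sigma)_+$ be the amount clipped in the definition of $\gamma_h^{k,+}$.

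\begin{lemma}[Total loss]\label{lem:loss}
Fix $h$, $j$ and any time during the run. Summing over the episodes played so far in which $x_h^k$ had level $j$,
\[
-\sum_k\gamma_h^{k,\pm}\le44H\beta_j\iota_jM_{h,j}\quad\text{for each sign},\qquad\sum_ko_h^k\le HM_{h,j}.
\]
\end{lemma}

\subsection{Regret Analysis}

The next inequality holds along every trajectory, whether or not the claims that set $v^\pm$ are correct.

\begin{lemma}[One-step recursion]\label{lem:rec}
\[
\delta_h^k\le\Big(1+\frac1H\Big)\big(\delta_{h+1}^k+o_h^k-\gamma_h^{k,+}\big)-\gamma_h^{k,-}+9\omega_J .
\]
\end{lemma}

\begin{proof}
Drop the index $k$, and let $x=x_h$ have level $j$. The policy is greedy, so $\hV_h(s_h)=v^++2\omega_j$. The gains satisfy $\gamma^+=y-v^++o+\omega_j$ and $H\gamma^-=v^--G+(H+2)\omega_j$. Therefore
\begin{align*}
\delta_h-\delta_{h+1}&=v^++2\omega_j-y=3\omega_j+o-\gamma^+,\\
\delta_h&=v^++2\omega_j-G=|I_j(x)|+H\gamma^--(H+2)\omega_j .
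\end{align*}
Multiply the first identity by $H+1$ and subtract the second:
\[
H\delta_h-(H+1)\delta_{h+1}=\big[(4H+5)\omega_j-|I_j(x)|\big]+(H+1)(o-\gamma^+)-H\gamma^- .
\]
If $j<J$, then $|I_j(x)|>9H\omega_j$ and the bracket is negative. If $j=J$, the bracket is at most $9H\omega_J$. Divide by $H$.
\end{proof}

\paragraph{One run:}
Sum Lemma~\ref{lem:rec} over the first $T$ episodes played by the run, and apply Lemma~\ref{lem:loss}. Since $1+1/H\le2$ and $\beta_j\iota_j\ge1$,
\[
\sum_k\delta_h^k\le\Big(1+\frac1H\Big)\sum_k\delta_{h+1}^k+9T\omega_J+134H\sum_{j\le J}\beta_j\iota_jM_{h,j}.
\]
Iterate over $h$, using $(1+1/H)^H\le e$. For every $T$ we get
\begin{equation}\label{eq:run}
\sum_k\delta_1^k\le25HT\omega_J+\Gamma_J,\qquad\text{where}\quad
\Gamma_J=365H\sigma^2\sum_{h=1}^H\sum_{j=0}^J\frac{\iota_j^2M_{h,j}}{\omega_j}.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:refined}:}
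Under Assumption~\ref{as:lip} all runs are valid, and there are at most $\bar J+1\le K$ of them. With probability at least $1-p/2$, all are optimistic and satisfy \eqref{eq:run}.

Let $J'$ be the depth of the last run. A run of depth $i$ accumulates an overestimate of at most $50HK\omega_i+3H\le53HK\omega_i$. Summing over $i\ge J'$,
\[
\sum_{k=1}^K\delta_1^k\le106HK\omega_{J'} .
\]
Take any $J\le\bar J$. If $J\le J'$, then $\omega_{J'}\le\omega_J$. If $J>J'$, the run of depth $J'+1$ was abandoned, so \eqref{eq:run} gives $25HK\omega_{J'+1}<\Gamma_{J'+1}\le\Gamma_J$. In both cases $\sum_k\delta_1^k\le106HK\omega_J+9\Gamma_J$.

By the Azuma--Hoeffding inequality, with probability at least $1-p/2$,
\begin{equation}\label{eq:azuma}
\sum_{k=1}^K\big(G_1^k-V_1^{\pi_k}(s_1^k)\big)\le H\sqrt{K\ln(2/p)}\le HK\omega_J+\frac{H\ln(2/p)}{\omega_J}\le HK\omega_J+\Gamma_J
\end{equation}
for every $J$. Adding the two bounds gives
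\[
\sum_{k=1}^K(\hV_1^k-V_1^{\pi_k})(s_1^k)\le107HK\omega_J+10\Gamma_J .
\]
This also holds for $J>\bar J$, because then $\Gamma_J\ge365HK$ while the left side is at most $3HK$. Optimism bounds the regret by the left side. \qed

\section{Conclusion}

The zooming guarantee does not require a known metric. It is enough that $Q^\star$ be Lipschitz around each pair for some member of a known family, and the packing number is then replaced by the sequential packing number. The Lipschitz constant and the misspecification level can be unknown as well.

Three questions remain. Our upper and lower bounds differ by $H^{1/(d+2)}$. For families with $M^\circ\ll M$, we show that $M$ is necessary for optimistic value estimates, but not that it is necessary for regret alone. Finally, we do not know when the guarantee can be attained without enumerating a net of the family.

\appendix

\section{Outline}

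Appendix~\ref{app:not} collects notation. Appendix~\ref{app:omitted} completes the upper bounds for known $L$, and Appendix~\ref{app:miss} proves Theorem~\ref{thm:miss}. Appendix~\ref{app:lower} proves the lower bounds and Appendix~\ref{app:ex} verifies the examples. Appendix~\ref{app:tech} contains the concentration lemma.

\section{Notations}\label{app:not}

\begin{center}
\begin{tabular}{ll}
\toprule
$M(r)$, $M^\circ(r)$ & sequential and star packing numbers of $\calD$\\
$N(r)$ & size of the net $\calB(r)$ in \eqref{eq:net}\\
$\omega_j$, $r_j$ & value resolution $2^{-j}$ and radius $\omega_j/(10L)$\\
$\calZ_{h,j}$, $M_{h,j}$ & pairs with gap at most $20H\omega_j$, and $M(r_j;\calZ_{h,j})$\\
$n_j$, $\mu_j$ & number of claims of level $j$, and $\lceil\log_2n_j\rceil$\\
$\sigma$, $\beta_j$ & noise range $\min\{H,L+2\}$ and removal threshold $\sigma^2\iota_j/\omega_j$\\
$w^\pm$, $b^\pm$, $\theta$ & weights, balances and share of a claim\\
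$y$, $G$ & bootstrapped target and realized return\\
$\gamma^\pm$, $o$ & gains, and the clipped amount $(v^+-y-\sigma)_+$\\
$\delta_h^k$ & overestimate $\hV_h^k(s_h^k)-G_h^k$\\
$\Gamma_J$ & learning cost of a run of depth $J$, defined in \eqref{eq:run}\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted proofs for the Lipschitz setting}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:cover}}

Let $\rho'$ be the metric that Assumption~\ref{as:approx} provides for $(h,x)$. Choose $(\rho,c)\in\calB(r_j)$ as in \eqref{eq:net}. If $\rho(c,x')\le2r_j$, then
\[
\rho'(x,x')\le\rho(x,c)+\rho(c,x')+r_j\le4r_j ,
\]
so $|Q_h^\star(x')-Q_h^\star(x)|\le4Lr_j+\epsilon\le\omega_j/2$. Thus $Q_h^\star$ varies by at most $\omega_j$ on this ball. Let $v\in[0,H]$ be its infimum on the ball, rounded down to a multiple of $\omega_j$. The claim $(\rho,c,v)$ is correct and has $x$ in its core. \qed

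\subsection{Proof of Lemma~\ref{lem:opt}}

\paragraph{The sampling noise.}
Fix $h$. Let $\calF_k$ be generated by everything up to and including the action $a_h^k$. Define
\[
\xi_k^+=R_h^k+V_{h+1}^\star(s_{h+1}^k)-Q_h^\star(x_h^k),\qquad
\xi_k^-=\big(Q_h^{\pi_k}(x_h^k)-G_h^k\big)/H .
\]
Both are $\calF_{k+1}$-measurable and have mean zero given $\calF_k$. The metrics are bounded by $1$, so $V_{h+1}^\star$ varies by at most $\min\{L+\epsilon,H-1\}$. Given $\calF_k$, the variable $\xi_k^+$ therefore lies in an interval of length $\sigma$. This interval contains $0$, so $\xi_k^+\ge-\sigma$. The variable $\xi_k^-$ lies in an interval of length $1\le\sigma$.

Fix a claim $g$ of level $j$, a sign, and a possible weight $w=2^i/n_j$ with $0\le i\le\mu_j$. Let $\theta_k$ be the share of $g$ for that sign at step $h$ of episode $k$. Set $\theta_k=0$ if the run does not play that episode or $g$ is not in the pool. The pool and its doublings are determined by $x_h^k$ and the statistics at the start of the episode, so $\theta_k$ is $\calF_k$-measurable. By Lemma~\ref{lem:ville}, except with probability $e^{-\iota_j}$,
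\begin{equation}\label{eq:conc}
\sum_{k\le T}\theta_k\mathbf 1[\theta_k\le w]\,(\xi_k^\pm+\omega_j)\ge-\beta_jw\qquad\text{for all }T .
\end{equation}
We have $\mu_j+1\le n_j\le2HKN(r_j)$ and $J+1\le K$. A union bound over steps, levels, claims, signs and weights gives a total failure probability of at most
\[
\sum_{j\le J}2Hn_j^2e^{-\iota_j}\le\frac{(J+1)p}{2HK^2}\le\frac p{2K}.
\]
Assume from now on that all the inequalities \eqref{eq:conc} hold.

\paragraph{Induction over episodes.}
Suppose no correct claim has been removed before episode $k$. We first prove (b) for that episode and all earlier ones. Certainly $Q_h^\star(x)\in I_{-1}(x)$. Suppose $Q_h^\star(x)\in I_{j-1}(x)$. The claim from Lemma~\ref{lem:cover} is active, and its interval contains $Q_h^\star(x)$ and hence meets $I_{j-1}(x)$. So $I_j(x)$ exists and contains that interval. This proves (b). In particular, in each of these episodes $k'$ the target at step $h$ satisfies
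\begin{equation}\label{eq:target}
y\ge Q_h^\star(x_h^{k'})+\xi_{k'}^+ .
\end{equation}

Now let $g$ be correct at step $h$, with value $v$ and level $j$. We check that it survives episode $k$. Whenever $x\in\halo(g)$, we have $v\le Q_h^\star(x)\le v+2\omega_j$.

Rule (R2) does not apply, since $Q_h^\star(x)$ lies in both intervals. Rule (R3) does not apply, since $y+\sigma\ge Q_h^\star(x)\ge v$ by \eqref{eq:target}.

For (R1), consider any episode $k'\le k$. If $g$ was in the upper pool, then $v^+=v$, and \eqref{eq:target} gives $\gamma^+\ge y-v+\omega_j\ge\xi_{k'}^++\omega_j$. If $g$ was in the lower pool, then
\[
v^-+2\omega_j\ge Q_h^\star(x_h^{k'})\ge Q_h^{\pi_{k'}}(x_h^{k'}),
\]
so $\gamma^-\ge\xi_{k'}^-+\omega_j$. Fix a sign, and let $w$ be the current weight of $g$. A pool has total weight at least $1$ when shares are computed, and weights never decrease. Hence all shares of $g$ so far are at most $w$. Inequality \eqref{eq:conc} now gives $b^\pm(g)\ge-\beta_jw$, so (R1) does not apply. This completes the induction and proves (a) and (b).

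\paragraph{Near-optimality.}
Let $x=x_h^k$ have level $j$. By (b) and greedy action selection, $V_h^\star(s_h^k)\le v^++2\omega_j$. Also $v^+\le\max I_{j-1}(x)$ and $Q_h^\star(x)\ge\min I_{j-1}(x)$. With \eqref{eq:parent}, this gives $V_h^\star(s_h^k)-Q_h^\star(x)\le20H\omega_j$, which is (c). \qed

\subsection{Proof of Lemma~\ref{lem:loss}}

\paragraph{Gains.}
Fix a sign. Before an update, an active claim has $b\ge-\beta_jw$, and doubling $w$ preserves this. Both gains are at least $-\sigma$, and the claim's share is at most $w$. After the update, therefore, $b\ge-(\beta_j+\sigma)w\ge-2\beta_jw$. The statistics of a removed claim no longer change, so this inequality holds for all claims at all times.

The total weight starts at $1$, and each doubling adds less than $1$. The shares in a pool sum to $1$. Lemma~\ref{lem:double} thus gives
\[
\sum_k\gamma_h^{k,\pm}=\sum_gb^\pm(g)\ge-2\beta_j(1+21H\iota_jM_{h,j})\ge-44H\beta_j\iota_jM_{h,j}.
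\]

\paragraph{Clipped amounts.}
Write $y_k$ and $v_k^+$ for the target and the upper value in episode $k$. Let $g_k$ be a claim with value $v_k^+$ that is active in that episode and has $x_h^k$ in its core. For $u\in\omega_j\mathbb Z\cap(0,H]$, let $E_u$ be the set of episodes in the sum for which $y_k+\sigma<u\le v_k^+$. Since $v_k^+$ is on the grid and $y_k\ge0$,
\[
o_h^k\le\omega_j\,|\{u:k\in E_u\}| .
\]
Take $i<k$ in $E_u$. The value of $g_k$ is at least $u>y_i+\sigma$, yet rule (R3) did not remove it in episode $i$. So $x_h^i\notin\halo(g_k)$. As in \eqref{eq:sep}, the pairs indexed by $E_u$ form a sequential $r_j$-packing in $\calZ_{h,j}$. Hence $|E_u|\le M_{h,j}$. There are $H/\omega_j$ choices of $u$, so $\sum_ko_h^k\le HM_{h,j}$. \qed

\subsection{Proof of Theorem~\ref{thm:worst}}

For $J\le\bar J$, condition \eqref{eq:growth} and a geometric sum give
\begin{equation}\label{eq:gamma}
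\Gamma_J\le730H^2\sigma^2\iota^2\kappa(10L)^d\,\omega_J^{-(d+1)} .
\end{equation}
Let $\omega=(H\sigma^2\iota^2\kappa(10L)^d/K)^{1/(d+2)}$, so that $\omega\ge1/K$. The first asserted bound is $O(HK\omega)$, which is trivial if $\omega>1$. Otherwise choose $J\le\bar J$ with $\omega\le\omega_J<2\omega$. Then $\Gamma_J\le730HK\omega$, and Theorem~\ref{thm:refined} applies. The second form follows from $\sigma\le3L$. \qed

\section{Misspecified Setting: Proof of Theorem~\ref{thm:miss}}\label{app:miss}

One of the guesses satisfies $L\le\widehat L<2L$. Runs with this guess use a noise range of at most $2\sigma$ and radii of at least $1/(20LK)$. For them, \eqref{eq:gamma} becomes
\[
\Gamma_J\le C\omega_J^{-(d+1)},\qquad C=2920H^2\sigma^2\iota^2\kappa(20L)^d .
\]
Let $\omega=\max\{(C/\Lambda)^{1/(d+1)},10\epsilon,1/K\}$. Since $H\le\Lambda$, it suffices to bound the regret by $O(\Lambda\log^2(2K)+HK\omega)$. This is trivial if $\omega>1$. Otherwise choose $J\le\bar J$ with $\omega\le\omega_J<2\omega$. The run $(\widehat L,J)$ is valid and has $\Gamma_J\le\Lambda$.

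With probability at least $1-p$, Lemma~\ref{lem:opt} holds for this run and \eqref{eq:azuma} holds. By \eqref{eq:run}, the run's offers minus its returns never sum to more than $\Gamma_J\le\Lambda$. So it is never retired. By optimism, the winning offer $W_k$ in every episode satisfies
\[
W_k\ge V_1^\star(s_1^k)-25H\omega_J .
\]
For any run, valid or not, the retirement rule bounds the sum of $W_k-G_1^k$ over its episodes by $\Lambda+3H\le4\Lambda$. There are at most $(\log_2K+2)^2$ runs. Hence
\begin{align*}
\Reg(K)&\le25HK\omega_J+\sum_k(W_k-G_1^k)+\sum_k\big(G_1^k-V_1^{\pi_k}(s_1^k)\big)\\
&\le26HK\omega_J+4\Lambda(\log_2K+2)^2+\Lambda .
\end{align*}
This proves the first statement. The particular budget in the theorem solves $HK(H^2\kappa/\Lambda)^{1/(d+1)}=\Lambda$, which gives the second. \qed

\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the change-of-measure argument of \citet{auer02b}. Part (a) places it on trees, as is standard for MDPs \citep{domingues}. For $\Delta\le1/4$,
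\[
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\Delta)\big)=-\tfrac12\ln(1-4\Delta^2)\le4\Delta^2 .
\]

\paragraph{Part (a).}
Let $n=A^\ell$ and $\Delta=\Delta(n)$, and take a star $r$-packing $x_1,\dots,x_n$. Use states $[A^{\ell-1}]$ and actions $[A]$, and identify $(s,a)$ with $x_{A(s-1)+a}$.

Divide the episode into $\lfloor H/\ell\rfloor$ blocks of $\ell$ steps. Any remaining steps have zero reward. Each block starts in state $1$, and at its $i$-th step the states $s\le A^{i-1}$ are reachable. For $i<\ell$, a reachable pair $(s,a)$ has zero reward and leads to state $A(s-1)+a$. At step $\ell$, every pair leads to state $1$ and has a Bernoulli reward. Its mean is $\frac12+\Delta$ for one hidden pair and $\frac12$ for the others. Exactly one path through the block reaches the hidden pair. Each unreachable pair is given the reward and transition of a reachable pair at the same step that is off this path.

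At each step of a block, $Q_h^\star$ is constant except at one pair $x_t$, where it is larger by $\Delta\le Lr$. The metric $\rho_t$ puts $x_t$ at distance more than $r$ from all other pairs. So $Q_h^\star$ is $L$-Lipschitz for $\rho_t$, and Assumption~\ref{as:lip} holds.

Draw the hidden pairs of the blocks independently and uniformly. Fix a block and condition on the hidden pairs of the others. Let $\E_t$ refer to hidden pair $x_t$, and let $\E_0$ refer to the MDP in which all means in this block are $\frac12$. Let $T_t$ count the episodes in which the block ends at $x_t$, so that $\sum_tT_t=K$. The chain rule and Pinsker's inequality give $\E_tT_t\le\E_0T_t+K\Delta\sqrt{2\E_0T_t}$. By concavity,
\[
\frac1n\sum_t\E_tT_t\le\frac Kn+K\Delta\sqrt{\frac{2K}n}\le\frac{3K}4 .
\]
Each block therefore contributes at least $K\Delta/4$ to the expected regret, averaged over the hidden pairs. Some choice of hidden pairs attains at least the average total. \qed

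\paragraph{Part (b).}
Let $n=M(r)$ and $\Delta=\Delta(n)$. Use one action, and take as states a sequential $r$-packing $x_1,\dots,x_n$ with metrics $\rho_t$. Present the states in order, each for $T=\lceil1/(32\Delta^2)\rceil$ episodes, stopping after $K$ episodes. This is possible because $nT\ge K$.

In the reference MDP, all rewards are $\mathrm{Ber}(\frac12)$. In alternative $t$, the reward at $x$ is Bernoulli with mean
\[
\tfrac12+\Delta\big(1-\rho_t(x_t,x)/r\big)_+ ,
\]
which is $L$-Lipschitz for $\rho_t$. The two MDPs agree at $x_1,\dots,x_{t-1}$. So before any episode $k$ that starts at $x_t$, the divergence between the laws of the history is at most $4\Delta^2(T-1)\le1/8$. Their total variation distance is then at most $1/4$.

Under alternative $t$, the event $\hV^k\ge\frac12+\Delta$ has probability at least $3/4$. In the reference MDP it therefore has probability at least $1/2$, and there $V_1^{\pi_k}=\frac12$. Sum over $k$. \qed

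\paragraph{Part (b) matches Theorem~\ref{thm:refined}.}
Let $H=1$. If $M(r_0)>K$, part (b) with $r=r_0$ gives $\Omega(K)$, which matches the trivial upper bound. Otherwise let $J$ be the largest integer with $M(r_J)\le K\omega_J^2$. Then $J\le\bar J$, and Theorem~\ref{thm:refined} gives $O(\iota^2K\omega_J)$. Since $M(r_{J+1})>K\omega_J^2/4$, part (b) with $r=r_{J+1}$ gives at least $K\omega_J/40$.

\section{Examples: Proof of Proposition~\ref{prop:ex}}\label{app:ex}

Let $\mathcal G=\{1/q,2/q,\dots,1\}$.

\paragraph{(a)}
Group the terms of a sequential $r$-packing by their metric $\rho_t$. Each group is an ordinary $r$-packing for that metric. Its size is at most that of an $r/2$-net, hence at most $(2/r)^d$.

For the second statement, take $\calX=[m]\times[0,1]^d$. Let $\psi_i(i',u)=u\,\mathbf 1[i'=i]$ and $\rho_i(x,x')=\|\psi_i(x)-\psi_i(x')\|_\infty$. Each $\rho_i$ has the covering numbers of the cube. Within $[m]\times\mathcal G^d$, the point $(i,u)$ is at $\rho_i$-distance at least $1/q$ from every other point.

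\paragraph{(b)}
The upper bound follows from (a). For the lower bound, take all points with exactly $d$ nonzero coordinates, each in $\mathcal G$. If such a point has support $I$, every other such point differs from it by at least $1/q$ in some coordinate of $I$.

\paragraph{(c)}
Consider a term $x_t$ of a sequential $r$-packing, with metric $\rho_\alpha$. Put $k_i=\lceil\log_2(1/r)/\alpha_i\rceil$, and choose a dyadic box containing $x_t$ with sides $2^{-k_i}$. The box has $\rho_\alpha$-diameter at most $r$, so it contains no earlier term. Different terms therefore receive different boxes.

We have $\sum_ik_i\le d\log_2(1/r)+D$. There are at most $(d\log_2(1/r)+D+1)^D$ vectors $(k_i)$ with this property, and each gives at most $2^Dr^{-d}$ boxes. This bounds $M(r)$.

For $\alpha_i\equiv D/d$, the grid with spacing $q^{-d/D}$ has at least $q^d$ points at mutual distance at least $1/q$. This bounds $M^\circ$.

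Finally, all exponents are at least $1/d$, and $|t^a-t^{a'}|\le d|a-a'|$ for $t\in[0,1]$ and $a,a'\ge1/d$. So $\calD$ has an $r$-net of size at most $(2d/r)^D$, which gives the bound on $N(r)$.

\paragraph{(d)}
The argument extends the linear-algebra bound for a single parity in \citet{li}. Partition $[0,1]^d$ into at most $(2/r)^d$ cubes of side at most $r$. Consider the terms $(z_t,u_t)$ of a sequential $r$-packing with $u_t$ in one cube. Their matrices satisfy $U_tz_t\ne U_tz_i$ for $i<t$. The polynomial
\[
f_t(z)=\prod_{l=1}^b\big(1+(U_t(z+z_t))_l\big)
\]
over $\mathbb F_2$ has degree at most $b$. It equals $1$ at $z_t$ and vanishes at $z_i$ for $i<t$. The functions $f_t$ are therefore linearly independent, and there are at most $\sum_{i\le b}\binom Di$ of them.

For the lower bound, take all $(z,u)$ with $z$ of Hamming weight $b$ and $u\in\mathcal G^d$. Let $U$ be the projection onto the support of $z$. Then $\rho_U$ separates $(z,u)$ from all the other points by at least $1/q$. The bound on $N(r)$ follows from $N(r)\le2^{bD}M(r)$. \qed

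\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:ville}
Let $(\calF_k)$ be a filtration. Suppose $\xi_k$ is $\calF_{k+1}$-measurable and, given $\calF_k$, has mean zero and lies in an interval of length $\sigma$. Let $\theta_k\in[0,w]$ be $\calF_k$-measurable. Then for all $\omega,\beta>0$,
\[
\Pr\Big[\exists T:\ \sum_{k\le T}\theta_k(\xi_k+\omega)<-\beta w\Big]\le e^{-\beta\omega/\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\omega/(\sigma^2w)$. By Hoeffding's lemma,
\[
\E[e^{-\lambda\theta_k\xi_k}\mid\calF_k]\le e^{\lambda^2\theta_k^2\sigma^2/8}\le e^{\lambda\theta_k\omega}.
\]
So $\exp\big(-\lambda\sum_{k\le T}\theta_k(\xi_k+\omega)\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it ever exceeds $e^{\lambda\beta w}$ with probability at most $e^{-\lambda\beta w}$.
\end{proof}

\end{document}
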